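# Return-Based Robust Satisficing MDPs with the $L_\infty$-Norm: Undecidability and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing replaces the radius of an ambiguity set by a target. Applied to the return of a Markov decision process (MDP) with empirical kernel $\hat{\boldsymbol p}$, it asks for one policy that earns at least $\tau-k\|\boldsymbol p-\hat{\boldsymbol p}\|$ under every kernel $\boldsymbol p$. We prove that the existence of such a policy is undecidable for the $L_\infty$-norm and every fixed rational discount factor $\gamma\in(0,1)$, when policies may randomize and depend on time. Yet the state is fully observed, and each radius alone gives a robust MDP solvable in polynomial time. The proof rests on a result of independent interest: it is undecidable whether a given point starts an infinite sequence whose consecutive pairs lie in a given rational polytope.

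For kernels that may change at every step, we then derive a set-valued Bellman equation. For a given $k$, it yields a policy whose target is within $\varepsilon/(1-\gamma)$ of the best possible. For fixed $\varepsilon$, the time is polynomial in the input size and $1/(1-\gamma)$. When kernels must keep the empirical support, the time cannot also be polynomial in $1/\varepsilon$ unless P = NP.

## 1. Introduction

A robust MDP (RMDP) optimizes the worst-case return over a ball of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005). Its user must choose a radius, and the objective ignores everything outside the ball. Robust satisficing (Long et al., 2023) avoids both difficulties. The user names a target, and the shortfall may grow only linearly with the distance from the empirical model. The slope of that line, called the fragility, is minimized.

Ruan et al. (2023) brought this idea to MDPs. Their robust satisficing MDP (RSMDP) softens the flow constraints of the dual linear program. The result is a conic program, for which they give a first-order method under the $L_\infty$-norm. The quantity minimized is thus the violation of flow constraints, which stands in for the shortfall in return. They also list the lack of a dynamic programming method as a limitation.

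Two questions remain. Can one optimize the satisficing guarantee for the return itself? Can dynamic programming do it? One might expect positive answers, because every $L_\infty$-ball is convex and rectangular. However, a single policy must now serve a continuum of radii, and we show that this requirement can encode an arbitrary computation.

Our results, all for the $L_\infty$-norm, are the following.

(*i*). For randomized Markov or history-dependent policies, it is undecidable whether a target can be met with a given fragility (Theorem 3.1). This holds for every fixed rational discount factor, and whether the kernel is chosen once or at every step. The problem therefore has no computable exact reformulation as a finite linear, second-order cone or semidefinite program.

(*ii*). It is undecidable whether a linear system with a joint polytopic constraint on state and input can be kept feasible forever from a given state (Theorem 3.2). We also deduce undecidability for RMDPs with history-dependent policies whose kernel is chosen once from a line segment (Corollary 3.5).

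(*iii*). When the kernel may change at every step, a set-valued Bellman equation gives an additive approximation scheme. For fixed accuracy, its time is polynomial in the input size and the effective horizon (Theorem 4.2).

(*iv*). When kernels must keep the empirical support, there is no fully polynomial scheme unless P = NP (Theorem 4.3).

Section 2 fixes the setting, Section 3 treats exact solutions, and Section 4 treats approximation. The proofs are in Appendix A.

**Notations.** Vectors are in boldface, $\Delta^n$ is the probability simplex in $\mathbb R^n$, and $[n]=\{1,\dots,n\}$. We write $x^+=\max\{x,0\}$, and $\operatorname{conv}$ denotes the convex hull.

### Related Work

**RMDPs** For one rectangular ambiguity set, robust dynamic programming applies (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). Recent work studies its exact complexity (Asadi et al., 2026; Suilen & Pérez, 2026; Zhong & Ye, 2026). Without rectangularity, policy evaluation is strongly NP-hard and optimal policies may need memory (Wiesemann et al., 2013), and the usual Bellman equations fail in general (Grand-Clément et al., 2024). Online methods compete with the robust value of an unknown ambiguity set over many episodes (Appel & Kosoy, 2025). They do not determine which guarantees are attainable in one discounted run.

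**Undecidability in planning** Partially observable MDPs have undecidable threshold problems (Madani et al., 2003), through a hidden state that evolves over time. In our instances the only hidden quantity is a constant scalar. Stochastic games with several objectives are undecidable for deterministic strategies (Chen et al., 2013). We allow randomization, and the resulting convexity is the main obstacle in our proof.

**Linear systems and loops** Piecewise affine maps can simulate machines (Koiran et al., 1994). Ben-Amram et al. (2012) prove undecidability for several classes of integer loops. Fijalkow et al. (2019) show that reachability in linear systems is undecidable when the control set is a finite union of affine subspaces. For convex polytopes, they prove it at least as hard as the Positivity problem for linear recurrences. We know of no earlier undecidability proof for the convex problem in Theorem 3.2.

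**Borrowed tools** We use FRACTRAN (Conway, 1987) and the linear relaxation of products due to McCormick (1976). Section 4 adapts the self-generating payoff sets of Abreu et al. (1990) and the set-valued iteration of Chen et al. (2013).

## 2. Preliminaries

An MDP has states $\mathcal S=[S]$, actions $\mathcal A=[A]$, rewards $r_{s,a}\in[0,1]$, an empirical kernel $\hat{\boldsymbol p}\in(\Delta^S)^{S\cdot A}$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\boldsymbol d\in\Delta^S$. All data are rational. The effective horizon is $H=1/(1-\gamma)$.

A *policy* may randomize and depend on the history. It is *Markov* if it depends only on the time and the current state, and *stationary* if it depends only on the state. A *finite-memory* policy uses a finite set of memory states, which it may update randomly. We write $R(\pi,\boldsymbol p)$ for the expected discounted return.

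Kernels range over a support set $\mathcal P$, which is one of

$$\mathcal P_{\rm full}=(\Delta^S)^{S\cdot A},\qquad \mathcal P_{\rm supp}=\{\boldsymbol p\in\mathcal P_{\rm full}\mid p_{s,a,s'}=0\text{ whenever }\hat p_{s,a,s'}=0\}.$$

Ruan et al. (2023) use the first. The ball $\mathcal F(\rho)=\{\boldsymbol p\in\mathcal P\mid\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty\le\rho\}$ is a product of polytopes $\mathcal F_{s,a}(\rho)\subseteq\Delta^S$.

A *static* nature picks one kernel from $\mathcal F(\rho)$. A *dynamic* nature picks one at every step, knowing the history. Let $W(\pi,\rho)$ be the infimum of the return of $\pi$ over nature's choices.

For stationary policies the two natures give the same $W$. For a single radius, a stationary policy maximizes $W$, and for fixed $\gamma$ it can be found in polynomial time (Iyengar, 2005; Nilim & El Ghaoui, 2005; Zhong & Ye, 2026).

## 3. Return-Based Robust Satisficing MDPs

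### 3.1. Model

A policy $\pi$ *attains* the target $\tau$ with fragility $k\ge0$ if

$$W(\pi,\rho)\ge\tau-k\rho\qquad\forall\rho\ge0.\tag{1}$$

For static nature, this says that

$$\tau-R(\pi,\boldsymbol p)\le k\,\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty\qquad\forall\boldsymbol p\in\mathcal P,$$

which is the criterion of Long et al. (2023) applied to the return. A guarantee against dynamic nature also holds against static nature.

The return-based RSMDP minimizes $k$ for a given $\tau$. The same trade-off is described by

$$\tau^\star(k)=\sup\{\tau\mid\text{some policy attains }(\tau,k)\}.$$

### 3.2. Undecidability

**Theorem 3.1.** *Fix a rational $\gamma\in(0,1)$, either support set, and either kind of nature. No algorithm decides, given an MDP and rational $\tau$ and $k$, whether some policy satisfies (1). The same holds if only Markov policies are allowed.*

The proof has three steps. The first concerns convex constraints alone.

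**Theorem 3.2.** *No algorithm decides, given a rational polytope $\mathcal Q\subseteq[0,1]^n\times[0,1]^n$ and a rational $\boldsymbol\xi_0\in[0,1]^n$, whether there are $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ with $(\boldsymbol\xi_t,\boldsymbol\xi_{t+1})\in\mathcal Q$ for all $t\ge0$. The dimension $n$ is part of the input.*

A convex system that simulates a counter machine can cheat by taking both branches of a zero test fractionally. We prevent this with a budget. Declaring a counter empty at time $t$ costs $\delta^t$. While the machine fills a counter, it also computes the exact cost of declaring that counter empty at the correct time, and this amount is later added to the budget. For small $\delta$, a premature declaration costs more than all its later consequences can recover.

The second step writes the whole sequence as one scalar identity. For polynomials $P_0,\dots,P_A\in\mathbb Q[X]$ and a sequence $\boldsymbol\lambda=(\boldsymbol\lambda_t)_{t\ge0}$ in $\Delta^A$, define the power series

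$$\Phi_{\boldsymbol\lambda}(X)=P_0(X)+\sum_{t\ge0}X^t\sum_{a\in[A]}\lambda_{t,a}P_a(X).\tag{2}$$

Its coefficients are bounded, so it is analytic on $(-1,1)$.

**Proposition 3.3.** *No algorithm decides, given $P_0,\dots,P_A$, whether $\Phi_{\boldsymbol\lambda}\equiv0$ for some $\boldsymbol\lambda$.*

The third step turns the inequalities (1) into this identity. For $\mathcal P_{\rm full}$, we build an MDP and kernels $\boldsymbol p^\rho$ at distance $\rho\in[0,1/3]$ such that

$$R(\pi,\boldsymbol p^\rho)-(\tau-k\rho)=\tfrac\eta2\,(1-6\rho)\,\Phi_{\boldsymbol\lambda}\big(\gamma^2\rho(\tfrac13-\rho)\big).$$

Here $\eta>0$, and $\boldsymbol\lambda$ lists the action probabilities of $\pi$ at the only state that offers a choice. The radii $\rho$ and $1/3-\rho$ evaluate the series at the same point with opposite signs. Satisficing at both radii forces it to vanish there.

In the instances for $\mathcal P_{\rm supp}$, every row has at most two successors. There the $L_\infty$-norm equals half of $\max_{s,a}\|\boldsymbol p_{s,a}-\hat{\boldsymbol p}_{s,a}\|_1$. Our lower bounds for $\mathcal P_{\rm supp}$ therefore cover row-wise $L_1$-balls as well.

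The construction has two further consequences, each for every fixed rational $\gamma\in(0,1)$.

**Corollary 3.4.** *For either support set, there is an instance in which a Markov policy attains $(\tau,k)$ against dynamic nature, but no finite-memory policy attains it even against static nature.*

**Corollary 3.5.** *No algorithm decides, given an MDP, two rational kernels $\boldsymbol p',\boldsymbol p''$ and a rational $\tau$, whether some policy satisfies $R(\pi,\boldsymbol p)\ge\tau$ for every $\boldsymbol p$ on the segment $[\boldsymbol p',\boldsymbol p'']$.*

## 4. Dynamic Programming Method

In Sections 4.1 and 4.2 nature is dynamic, and either support set is allowed.

### 4.1. A Set-Valued Bellman Equation

Fix radii $\rho_1,\dots,\rho_K$. A *promise* is a vector $\boldsymbol x\in[0,H]^K$. Let $\mathcal V_s$ be the set of promises that one policy can keep from state $s$, meaning that its worst-case return at radius $\rho_i$ is at least $x_i$ for every $i$.

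For a family $\mathcal X=(\mathcal X_s)_{s\in\mathcal S}$ of sets of promises, let $\mathfrak T(\mathcal X)_s$ consist of the promises $\boldsymbol x$ for which some $\boldsymbol\lambda\in\Delta^A$ and $\boldsymbol y^{a,s'}\in\mathcal X_{s'}$ satisfy

$$x_i\le\sum_{a}\lambda_a\Big(r_{s,a}+\gamma\min_{\boldsymbol q\in\mathcal F_{s,a}(\rho_i)}\sum_{s'}q_{s'}\,y^{a,s'}_i\Big)\qquad\forall i\in[K].\tag{3}$$

Inclusions and convex hulls of families are taken state by state.

**Proposition 4.1.** *Against dynamic nature, $\mathcal V$ is the largest solution of $\mathcal X=\mathfrak T(\mathcal X)$. Moreover, if $\mathcal X\subseteq\mathfrak T(\operatorname{conv}\mathcal X)$, then every promise in $\mathcal X$ is kept by a policy whose memory is an element of $\bigcup_s\mathcal X_s$.*

### 4.2. An Approximation Scheme

Returns lie in $[0,H]$ and $W(\pi,\cdot)$ is non-increasing. Hence about $1/\varepsilon$ radii suffice to enforce (1) up to $\varepsilon H$. Algorithm 1 solves the Bellman equation for these radii on a grid.

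**Algorithm 1** Promise Elimination

> **Input:** rational $k>0$ and $\varepsilon\in(0,1/2]$
>
> Set $K\leftarrow\lceil1/\varepsilon\rceil$ and $\rho_i\leftarrow i\varepsilon H/k$ for $i\in[K]$.
>
> Set $\mathcal X_s\leftarrow(\varepsilon\mathbb Z\cap[0,H])^K$ for all $s$.
>
> **while** some $\boldsymbol x\in\mathcal X_s$ lies outside $\mathfrak T(\operatorname{conv}\mathcal X)_s$ **do** delete $\boldsymbol x$ from $\mathcal X_s$.
>
> Maximize $\tau'$ subject to $\boldsymbol x^s\in\operatorname{conv}\mathcal X_s$ for all $s$ and $\sum_sd_sx^s_i\ge\tau'-k\rho_i$ for all $i$.
>
> **Output:** $\hat\tau=\tau'-\varepsilon H$ and the policy of Proposition 4.1, started at $s$ from a random promise in $\mathcal X_s$ with mean $\boldsymbol x^s$

**Theorem 4.2.** *Against dynamic nature, and for either support set, Algorithm 1 returns a finite-memory policy that attains $(\hat\tau,k)$ with*

$$\hat\tau\ge\tau^\star(k)-3\varepsilon H.$$

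*Its running time is $(H/\varepsilon)^{\mathcal O(1/\varepsilon)}$ times a polynomial in the input size.*

The reported guarantee holds exactly, at every radius and against both natures. The two natures agree on stationary policies, so $\hat\tau$ is also at most $3\varepsilon H$ below the best target of any stationary policy against static nature.

### 4.3. Hardness of Approximation

Theorem 3.1 concerns exact thresholds. The problem remains hard at inverse polynomial accuracy.

**Theorem 4.3.** *Let $\mathcal P=\mathcal P_{\rm supp}$, let nature be of either kind, and let $\gamma$ be part of the input. Unless P = NP, no algorithm approximates $\tau^\star(k)$ within $\varepsilon H$ in time polynomial in the input size, $H$ and $1/\varepsilon$.*

## 5. Conclusion and Future Work

Under the $L_\infty$-norm and with time-dependent randomized policies, passing from one radius to all radii turns a tractable problem into an undecidable one. An algorithm for this problem must therefore restrict the instances or the policies, optimize a surrogate, or approximate. Against dynamic nature, dynamic programming achieves any fixed accuracy in time polynomial in the input size and the effective horizon.

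It remains open whether a fully polynomial scheme exists for $\mathcal P_{\rm full}$. The decidability of the problem under the Euclidean norm or the KL divergence is also open.

## A. Technical Results and Proofs

### A.1. Proofs of Results in Section 3

**Proof of Theorem 3.2** A FRACTRAN program is a finite list of positive fractions $a_l/q_l$ in lowest terms. It repeatedly replaces a positive integer $N$ by $Na_l/q_l$, where $l$ is the first index with $q_l\mid N$, and it halts if there is no such index. Whether a given program halts from a given $N$ is undecidable (Conway, 1987).

*Step 1: a machine that works in sweeps.* Take a finite control set $\mathcal C$, increments $e:\mathcal C\to\{0,1,2,\dots\}$ and maps $\nu_0,\nu_1:\mathcal C\to\mathcal C$. A configuration is a triple $(c,i,j)$ with $i\ge1$ and $j\ge0$. With $j'=j+e(c)$, its successor is

$$(\nu_0(c),\,i-1,\,j')\ \text{ if }i>1,\qquad(\nu_1(c),\,j',\,0)\ \text{ if }i=1.$$

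A *sweep* is one countdown of $i$. Two sweeps of length $N$ simulate one FRACTRAN step.

- The first adds 1 per step, which copies $N$. Meanwhile the control computes $N$ modulo $\prod_lq_l$, which determines $l$.
- The second adds $a_l$ at every $q_l$-th step.

If no index $l$ applies, the control enters an absorbing state *halt* with increment 1. The run is therefore infinite, has $j'\ge1$ whenever $i=1$, and visits *halt* exactly when the program halts.

*Step 2: the polytope.* Put $m=|\mathcal C|$, $L=20m$ and $\delta=1/(8L^2)$. Encode $(c,i,j)$ by $\boldsymbol\xi=(\boldsymbol\chi,x,y,w,z)$, where $\boldsymbol\chi$ is the indicator vector of $c$ and

$$x=2^{1-i},\qquad y=2^{-j},\qquad w=\delta^{j},\qquad z=\delta^{i-1}.$$

For variables $\alpha,v\in[0,1]$, let $\alpha\odot v$ denote a fresh variable constrained by

$$\max\{0,\alpha+v-1\}\le\alpha\odot v\le\min\{\alpha,v\}.$$

If $\alpha^*\in\{0,1\}$ and $v^*\in[0,1]$, checking the two values of $\alpha^*$ gives

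$$|\alpha\odot v-\alpha^*v^*|\le|\alpha-\alpha^*|+|v-v^*|.\tag{4}$$

Consider the following linear system, in which every variable lies in $[0,1]$:

$$\begin{aligned}
&\tilde y=\sum_c2^{-e(c)}(\chi_c\odot y),\qquad\tilde w=\sum_c\delta^{e(c)}(\chi_c\odot w),\\
&f=b\odot\tilde y,\qquad g=b\odot\tilde w,\qquad\mu_c=b\odot\chi_c,\\
&\chi'_{c'}=\sum_{c:\,\nu_0(c)=c'}(\chi_c-\mu_c)+\sum_{c:\,\nu_1(c)=c'}\mu_c,\\
&x'=2(x-b+f),\qquad y'=\tilde y-f+b,\qquad w'=\tilde w-g+b,\\
&\delta z'=z-b+g,\qquad b\ge2x-1,\qquad g\le b/2.
\end{aligned}\tag{5}$$

The true run satisfies (5) with exact products, with $b=1$ when $i=1$, and with $b=0$ otherwise. Indeed, $\tilde y=2^{-j'}$ and $\tilde w=\delta^{j'}$. If $i>1$, then $x\le1/2$ and

$$(x',y',w',z')=(2x,\,2^{-j'},\,\delta^{j'},\,z/\delta).$$

If $i=1$, then $x=z=1$, $g=\delta^{j'}\le1/2$ and

$$(x',y',w',z')=(2^{1-j'},\,1,\,1,\,\delta^{j'-1}).$$

Add the constraint $\chi_{\rm halt}=0$ to (5), and let $\mathcal Q$ be the projection onto $(\boldsymbol\xi,\boldsymbol\xi')$. Let $\boldsymbol\xi_0$ encode the initial configuration. It suffices to show that the true run is the only infinite solution of (5) from $\boldsymbol\xi_0$. An infinite sequence in $\mathcal Q$ then exists exactly when the program does not halt.

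*Step 3: uniqueness.* Take any infinite solution of (5) from $\boldsymbol\xi_0$, and mark the values of the true run with a star. Let $E_t$ be the largest absolute error at time $t$ among the coordinates of $(\boldsymbol\chi,x,y,w)$. The budget $z$ is not included. Let

$$\sigma_t=b_t-(2x_t-1)^+\ge0.$$

Since $b_t^*=(2x_t^*-1)^+$, the number $D_t=\max\{E_t,|b_t-b_t^*|\}$ is at most $\sigma_t+2E_t$.

In the true run, the first factor of every product is 0 or 1. By (4), the errors in $\tilde y,\tilde w$ are at most $2mD_t$, those in $f,g$ are at most $(2m+1)D_t$, and those in $\mu_c$ are at most $2D_t$. The errors in $\boldsymbol\chi',x',y',w'$ are then at most $10mD_t$. Hence

$$E_0=0,\qquad E_{t+1}\le L(E_t+\sigma_t).\tag{6}$$

We next claim that

$$(b_t-g_t)-(b_t^*-g_t^*)\ge\sigma_t/2-LE_t.\tag{7}$$

If $b_t^*=0$, then $g_t^*=0$, and the left side is at least $b_t/2\ge\sigma_t/2$. If $b_t^*=1$, then $x_t^*=1$. In that case both $1-b_t$ and $\sigma_t$ are at most $2(1-x_t)\le2E_t$, so $D_t\le2E_t$. The left side is at least $-(4m+4)E_t\ge\sigma_t/2-(4m+5)E_t$. This proves (7).

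Because $z_t$ is bounded, the equation $\delta z_{t+1}=z_t-b_t+g_t$ telescopes to

$$\sum_{t\ge0}\delta^t(b_t-g_t)=z_0.$$

The true run satisfies the same identity. Put $\bar E=\sum_t\delta^tE_t$ and $\bar\sigma=\sum_t\delta^t\sigma_t$, both of which are finite. Summing (7) with weights $\delta^t$ gives $\bar\sigma\le2L\bar E$. Summing (6) gives $\bar E\le\delta L(\bar E+\bar\sigma)$, so $\bar E\le2\delta L\bar\sigma=\bar\sigma/(4L)$. Therefore $\bar\sigma=\bar E=0$. All variables other than $z$ take their true values, and the recursion for $z$ shows that it does too. □

**Proof of Proposition 3.3** Take an instance of Theorem 3.2, and assume that $\mathcal Q$ is nonempty. Compute its vertices $(\boldsymbol\xi^a,\boldsymbol\zeta^a)$, $a\in[A-1]$. Put $\Lambda=2n+3$ and

$$\langle\boldsymbol\xi\rangle=1+\sum_{i\in[n]}\xi_iX^i+X^{n+1}.$$

Define

$$P_0=-\langle\boldsymbol\xi_0\rangle,\qquad P_a=\langle\boldsymbol\xi^a\rangle-X^\Lambda\langle\boldsymbol\zeta^a\rangle\quad(a\in[A-1]),\qquad P_A=0.$$

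Suppose that an infinite sequence exists. Let $\boldsymbol\lambda_{j\Lambda}$ express $(\boldsymbol\xi_j,\boldsymbol\xi_{j+1})$ as a convex combination of vertices. At all other times put $\lambda_{t,A}=1$. The map $\langle\cdot\rangle$ is affine, so (2) telescopes to zero.

Conversely, suppose that $\Phi_{\boldsymbol\lambda}\equiv0$. Call a degree *guarded* if its residue modulo $\Lambda$ lies in $\{n+2,\dots,2n+2\}$, and set

$$\Psi\Big(\sum_ic_iX^i\Big)=\sum_{i\text{ guarded}}c_i2^{-i}.$$

Then $\Psi(P_0)=0$, and $\Psi(X^tP_a)=0$ whenever $\Lambda\mid t$. If $\Lambda\nmid t$, one of the degrees $t$ and $t+n+1$ is guarded. The coefficients of $\langle\cdot\rangle$ lie in $[0,1]$, so for $a\in[A-1]$,

$$\Psi(X^tP_a)\ge2^{-t-n-1}-2^{-t-\Lambda+1}>0.$$

By absolute convergence, $\Psi$ can be applied to (2) term by term. It follows that $\lambda_{t,a}=0$ for $a\in[A-1]$ and $\Lambda\nmid t$.

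Comparing the degrees $j\Lambda,\dots,j\Lambda+n+1$ in (2) now gives

$$\sum_{a<A}\lambda_{j\Lambda,a}\langle\boldsymbol\xi^a\rangle=\begin{cases}\langle\boldsymbol\xi_0\rangle&j=0,\\ \sum_{a<A}\lambda_{(j-1)\Lambda,a}\langle\boldsymbol\zeta^a\rangle&j\ge1.\end{cases}$$

The constant terms show that $\sum_{a<A}\lambda_{j\Lambda,a}=1$ for every $j$. The other terms show that the points $\sum_{a<A}\lambda_{j\Lambda,a}(\boldsymbol\xi^a,\boldsymbol\zeta^a)\in\mathcal Q$ are the consecutive pairs of a sequence starting at $\boldsymbol\xi_0$. □

**Proof of Theorem 3.1** Given $P_0,\dots,P_A$, we construct an instance with two properties.

- (a) If any policy attains $(\tau,k)$ against static nature, then $\Phi_{\boldsymbol\lambda}\equiv0$ for some $\boldsymbol\lambda$.
- (b) If $\Phi_{\boldsymbol\lambda}\equiv0$ for some $\boldsymbol\lambda$, then a Markov policy attains $(\tau,k)$ against dynamic nature.

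With Proposition 3.3, these imply every version of the theorem. We use rewards in $[-2,2]$. The change $r\mapsto(r+2)/4$ moves them into $[0,1]$ and transforms $(\tau,k)$ affinely.

Both constructions contain states $\mathsf u,\mathsf u_0,\mathsf w$ and chain states $(a,j)$ for $0\le a\le A$ and $j\in[J]$, where $J=1+2\max_a\deg P_a$. The initial distribution is uniform on $\{\mathsf u,\mathsf u_0\}$. Actions differ only at $\mathsf u$.

Each reward is a *base reward* plus a possible *correction*. The correction is $\kappa_{a,0}$ for action $a$ at $\mathsf u$, it is $\kappa_{0,0}$ at $\mathsf u_0$, and it is $\kappa_{a,j}$ at $(a,j)$.

*Case 1: $\mathcal P=\mathcal P_{\rm supp}$.* Every empirical row puts mass $3/4$ on an upper successor and $1/4$ on a lower successor.

| State | Base reward | Upper successor | Lower successor |
|---|---|---|---|
| $\mathsf u$, action $a$ | $-1$ | $\mathsf w$ | $(a,1)$ |
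| $\mathsf u_0$ | $-1$ | $\mathsf o_+$ | $(0,1)$ |
| $\mathsf w$ | $+1$ | $\mathsf o_+$ | $\mathsf u$ |
| $(a,j)$ | $-1$ if $j=1$, else $+1$ | $(a,j+1)$, or $\mathsf o_+$ if $j=J$ | $\mathsf o_-$ |
| $\mathsf o_\pm$ | $\pm1$ | $\mathsf o_+$ | $\mathsf o_-$ |

For $\rho\in[0,3/4]$, let $\boldsymbol p^\rho$ put mass $x=3/4-\rho$ on every upper successor. Its distance from $\hat{\boldsymbol p}$ is $\rho$. Upper successors have base reward $+1$ and lower successors have base reward $-1$. Under every policy, the base rewards therefore contribute

$$-1+\gamma H(2x-1)=\tau-k\rho,\qquad\text{where }\tau=-1+\gamma H/2,\quad k=2\gamma H.$$

The cycle $\mathsf u\to\mathsf w\to\mathsf u$ has discounted probability $\beta=\gamma^2x(1-x)\le1/4$. The corrections with first index $a$ are worth

$$F_a=\kappa_{a,0}+\sum_{j\in[J]}\kappa_{a,j}\gamma^j(1-x)x^{j-1}.$$

The polynomials multiplying the $\kappa_{a,j}$ have degrees $0,1,\dots,J$, so they form a basis. We can thus compute rational corrections with

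$$F_a=\eta\,(2x-1)P_a(\beta),$$

where the rational $\eta>0$ is small enough that $\sum_j|\kappa_{a,j}|\le1/10$ for every $a$.

Under $\boldsymbol p^\rho$, the only state paths that end at $\mathsf u$ are $\mathsf u,\mathsf w,\mathsf u,\dots,\mathsf u$. Their transition probabilities do not depend on the actions. Given a policy $\pi$, let $\boldsymbol\lambda_t$ be the law of its action at time $2t$ along this path. This law does not depend on $\rho$, and

$$R(\pi,\boldsymbol p^\rho)=\tau-k\rho+\tfrac\eta2(2x-1)\,\Phi_{\boldsymbol\lambda}(\beta).\tag{8}$$

For (a), the last term of (8) must be non-negative at both $x$ and $1-x$, for all $x\in(1/2,3/4]$. These two values give the same $\beta$. Hence $\Phi_{\boldsymbol\lambda}$ vanishes on an interval, and so it vanishes identically.

For (b), let $\pi$ use $\boldsymbol\lambda_{\lfloor n/2\rfloor}$ at time $n$. Let $v_n(s)$ be its value under $\boldsymbol p^\rho$ from state $s$ at time $n$. This value is $\gamma H(2x-1)$, plus the base reward of $s$, plus a term of absolute value at most $(1/10)/(1-\beta)<1$. Every upper successor is therefore worth more than the corresponding lower one, which gives

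$$\boldsymbol p^\rho_{s,a}\in\operatorname*{argmin}_{\boldsymbol q\in\mathcal F_{s,a}(\rho)}\boldsymbol q^\top\boldsymbol v_{n+1}\qquad\forall s,a,n.\tag{9}$$

By (9), $\mathbb E[\sum_{t<n}\gamma^tr_{s_t,a_t}+\gamma^nv_n(s_n)]$ is non-decreasing in $n$ under every dynamic nature of radius $\rho$. Hence $W(\pi,\rho)=R(\pi,\boldsymbol p^\rho)=\tau-k\rho$. Radii above $3/4$ add no kernels, so (1) holds.

*Case 2: $\mathcal P=\mathcal P_{\rm full}$.* Nature can now move mass to any state. We add states $\mathsf z_1,\mathsf z_2,\mathsf o_1,\mathsf o_2,\mathsf c_1,\mathsf c_2,\mathsf c_3$. Every empirical row is uniform on three successors.

| State | Base reward | Successors |
|---|---|---|
| $\mathsf u$, action $a$ | $-1$ | $\mathsf w,\ (a,1),\ \mathsf z_1$ |
| $\mathsf u_0$ | $0$ | $\mathsf o_1,\ (0,1),\ \mathsf z_1$ |
| $(a,j)$ | $0$ | $\mathsf o_1,\ (a,j+1),\ \mathsf z_1$, with $(a,J+1)=\mathsf o_2$ |
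| $\mathsf o_i$ | $0$ | $\math\mathsf o_1,\ \mathsf o_2,\ \mathsf z_1$ |
| $\mathsf c_i$ | $-1/3$ | $\mathsf o_1,\ \mathsf o_2,\ \mathsf z_1$ |
| $\mathsf z_i$ | $-2$ | $\mathsf o_1,\ \mathsf o_2,\ \mathsf z_1$ |
| $\mathsf w$ | $-\gamma/3$ | $\mathsf c_1,\ \mathsf c_2,\ \mathsf c_3$ |

For $\rho\in[0,1/3]$, define $\boldsymbol p^\rho$ as follows.

- In the row of $\mathsf w$, remove mass $\rho$ from each $\mathsf c_i$, and add $\rho$ to each of $\mathsf z_1,\mathsf z_2,\mathsf u$.
- In every other row, remove mass $\rho$ from each of the first two successors, and add $\rho$ to each of $\mathsf z_1,\mathsf z_2$.

Again the distance from $\hat{\boldsymbol p}$ is $\rho$. Put $\vartheta=\gamma(1/3-\rho)$ and $\beta=\gamma\rho\vartheta\le1/36$. As before, choose corrections with $\sum_j|\kappa_{a,j}|\le1/10$ and

$$F_a:=\sum_{j=0}^J\kappa_{a,j}\vartheta^j=\eta\,(1-6\rho)P_a(\beta).$$

For any $\boldsymbol\lambda$, consider the Markov policy that uses $\boldsymbol\lambda_{\lfloor n/2\rfloor}$ at time $n$. Write its value under $\boldsymbol p^\rho$ as

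$$v_n(s)=-\gamma H(2/3+4\rho)+\varphi_n(s).$$

The evaluation equations are satisfied by $\varphi_n(\mathsf z_i)=-2$, $\varphi_n(\mathsf o_i)=0$ and $\varphi_n(\mathsf c_i)=-1/3$. In a row with successors $s',s'',\mathsf z_1$ and reward $r$, they then give $r+\vartheta(\varphi_{n+1}(s')+\varphi_{n+1}(s''))$. At $\mathsf w$ they give

$$\varphi_n(\mathsf w)=-\tfrac\gamma3+\gamma\Big(\tfrac23-\big(\tfrac13-\rho\big)+\rho\,\varphi_{n+1}(\mathsf u)\Big)=\gamma\rho\big(1+\varphi_{n+1}(\mathsf u)\big).$$

Their bounded solution therefore has $\varphi_n(\mathsf u_0)=F_0$ and

$$\varphi_n(\mathsf u)=-1+\sum_{t\ge0}\beta^t\sum_a\lambda_{\lfloor n/2\rfloor+t,\,a}F_a.$$

As in Case 1, only the alternating path reaches $\mathsf u$. Every policy thus has the same return as one of these Markov policies, with $\boldsymbol\lambda$ independent of $\rho$. For $\tau=-1/2-2\gamma H/3$ and $k=4\gamma H$, we obtain

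$$R(\pi,\boldsymbol p^\rho)=\tau-k\rho+\tfrac\eta2(1-6\rho)\,\Phi_{\boldsymbol\lambda}(\beta).$$

The reflection $\rho\mapsto1/3-\rho$ preserves $\beta$ and reverses the sign of $1-6\rho$. This proves (a).

For (b), note that $|\varphi_n(\mathsf u)+1|\le(1/10)/(1-\beta)\le1/9$, while $\varphi_n(s)\ge-1/3$ for $s\notin\{\mathsf z_1,\mathsf z_2,\mathsf u\}$. So $\mathsf z_1,\mathsf z_2$ have the lowest value, and $\mathsf u$ has the next lowest. We verify (9) for the two kinds of rows.

- In the row of $\mathsf w$, nature must leave mass $1/3-\rho$ on each $\mathsf c_i$. It can put at most $\rho$ on each of the three lowest states, and $\boldsymbol p^\rho$ does exactly that.
- In any other row, nature must leave mass $1/3-\rho$ on each of the first two successors. The kernel $\boldsymbol p^\rho$ puts all the remaining mass on the lowest states.

Hence $W(\pi,\rho)=\tau-k\rho$ for $\rho\le1/3$. Under $\boldsymbol p^{1/3}$, every reward after time 0 equals the minimum $-2$, and nature cannot affect the reward at time 0. For $\rho>1/3$ we therefore have $W(\pi,\rho)=\tau-k/3\ge\tau-k\rho$. □

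**Proof of Corollary 3.4** Fix a memory size. The return of a policy with that memory solves a nonsingular linear system whose coefficients are polynomials in the policy's probabilities and in $\boldsymbol p$. Whether such a policy attains $(\tau,k)$ against static nature is thus a first-order sentence over the reals, and such sentences are decidable (Tarski, 1951).

Suppose that the corollary fails. Given a FRACTRAN program, run it while also testing all memory sizes on its MDP instance. Exactly one of the two searches ends. This decides halting, a contradiction. □

**Proof of Corollary 3.5** Use the MDP of Case 1 with all base rewards set to zero, the threshold $\tau=0$, and the segment $\{\boldsymbol p^\rho\mid0\le\rho\le1/2\}$. By (8), the return is $\frac\eta2(2x-1)\Phi_{\boldsymbol\lambda}(\beta)$ with $x\in[1/4,3/4]$. It is non-negative on the whole segment exactly when $\Phi_{\boldsymbol\lambda}\equiv0$. □

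### A.2. Proofs of Results in Section 4

**Proof of Proposition 4.1** Let a policy keep the promise $\boldsymbol x$ from $s$. Let $\boldsymbol\lambda$ be the law of its first action, and let $y_i^{a,s'}$ be the worst-case return at radius $\rho_i$ of its continuation after $(a,s')$. For each $i$, nature can choose the minimizing rows in (3) simultaneously, by rectangularity, and can then respond arbitrarily close to optimally. Hence (3) holds, and $\mathcal V\subseteq\mathfrak T(\mathcal V)$.

Now let $\mathcal X\subseteq\mathfrak T(\operatorname{conv}\mathcal X)$. In state $s$ with memory $\boldsymbol x\in\mathcal X_s$, draw the action from the $\boldsymbol\lambda$ in (3). After observing $s'$, draw the next memory from $\mathcal X_{s'}$ with mean $\boldsymbol y^{a,s'}$.

Let $\boldsymbol x^{(n)}$ be the memory at time $n$. Under any nature of radius $\rho_i$, (3) makes $\mathbb E[\sum_{t<n}\gamma^tr_{s_t,a_t}+\gamma^nx^{(n)}_i]$ non-decreasing in $n$. The initial promise is therefore kept, so $\mathcal X\subseteq\mathcal V$.

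In particular, every fixed point lies in $\mathcal V$. By monotonicity of $\mathfrak T$, the argument also applies to $\mathcal X=\mathfrak T(\mathcal V)$, which gives $\mathfrak T(\mathcal V)\subseteq\mathcal V$. □

**Proof of Theorem 4.2** *Guarantee.* The zero promise is never deleted, so the last linear program is feasible. Proposition 4.1 gives $W(\pi,\rho_i)\ge\tau'-k\rho_i$ for the output policy. Put $\rho_0=0$. For $\rho\in[\rho_{i-1},\rho_i]$,

$$W(\pi,\rho)\ge\tau'-k\rho_i\ge\hat\tau-k\rho.$$

The constraint for $i=1$ gives $\hat\tau\le H$. For $\rho>\rho_K$ we have $k\rho\ge H$, so $W(\pi,\rho)\ge0\ge\hat\tau-k\rho$.

*Near-optimality.* For $\boldsymbol x\in\mathcal V_s$, define $\boldsymbol x^\circ$ by rounding each $(x_i-\varepsilon H)^+$ down to a multiple of $\varepsilon$. Then $x_i^\circ\ge x_i-\varepsilon(H+1)$. Let $\mathcal V^\circ$ be the family of these rounded promises.

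In (3), replace each $\boldsymbol y^{a,s'}\in\mathcal V_{s'}$ by its rounding. The right side stays non-negative and falls by at most $\gamma\varepsilon(H+1)\le\varepsilon H$. Hence $\mathcal V^\circ\subseteq\mathfrak T(\mathcal V^\circ)$, and no promise of $\mathcal V^\circ$ is ever deleted.

If a policy attains $(\tau,k)$, round its worst-case returns from each initial state. This gives a feasible point of the last linear program with value $\tau-\varepsilon(H+1)$. Thus $\hat\tau\ge\tau^\star(k)-3\varepsilon H$.

*Running time.* The grid has $G\le(H/\varepsilon+1)^K$ points, and the loop makes $\mathcal O((SG)^2)$ membership tests. A test asks for $\boldsymbol\lambda\in\Delta^A$ and weights $\theta_{a,s',\boldsymbol y}\ge0$, $\boldsymbol y\in\mathcal X_{s'}$, with $\sum_{\boldsymbol y}\theta_{a,s',\boldsymbol y}=\lambda_a$ and

$$x_i\le\sum_a\Big(\lambda_ar_{s,a}+\gamma\min_{\boldsymbol q\in\mathcal F_{s,a}(\rho_i)}\sum_{s',\boldsymbol y}q_{s'}\theta_{a,s',\boldsymbol y}\,y_i\Big)\qquad\forall i\in[K].$$

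Dualizing the inner minimizations gives a linear program whose size is polynomial in $G$ and the input size. The solutions of the final tests specify the policy. □

**Proof of Theorem 4.3** Computing the size $c^\star$ of a maximum cut in an unweighted graph is NP-hard (Garey et al., 1976). Take a graph on $[n]$ with at least one edge, and replace each edge by two opposite arcs, giving $N$ arcs. Say that $\boldsymbol\sigma\in\{0,1\}^n$ *cuts* the arc $(i,j)$ if $\sigma_i=1$ and $\sigma_j=0$. The largest number of arcs cut is $c^\star$.

Assign to the arcs $e$ distinct marks $x_e\in[0,1/4]$, spaced $1/(4N)$ apart. Let $\theta=1/(8nN^2)$, and let $M$ be the least integer with

$$2\exp\big(-M/(32N^2)\big)\le\theta/(8N^2).$$

*The MDP.* It has three phases. All transitions not mentioned are deterministic, and all rewards not mentioned are zero.

1. For $j=1,\dots,n$, a row with probabilities $(1/2,1/2)$ draws $\sigma_j$. The agent then either stops with the label $(j,\sigma_j)$ or continues. If it never stops, it selects an arc as its label. The state does not record earlier draws. Delays make this phase end at a fixed time.
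2. There are $M$ coin flips with empirical success probability $3/4$, and each success earns reward 1. The state records the label, the numbers of flips and successes, and the last outcome.
3. Let $e$ be the arc whose mark is nearest to the success frequency, with ties broken in a fixed way. At a fixed time $T$ there is a final payment, followed by absorption. The label $(j,\sigma_j)$ earns 1 if this value of $\sigma_j$ prevents $e$ from being cut. An arc label earns $\theta$ if it equals $e$.

Put $\gamma=1-1/T$, so that $H=T$ and $\gamma^T\ge1/4$. Let $k$ be the sum of $\gamma^t$ over the $M$ times at which flips are rewarded. The instance and $H$ have polynomial size. We claim that

$$\frac{1-n\theta}{c^\star}\le\frac{\tau^\star(k)-3k/4}{\gamma^T\theta}\le\frac1{c^\star}+\frac1{8N^2}.\tag{10}$$

*Lower bound, against dynamic nature.* It suffices to consider $\rho\le3/4$. A success earns 1 and the final payment lies in $[0,1]$. By backward induction, nature's best response in phase 2 is the success probability $3/4-\rho$ at every flip. The flips then earn $3k/4-k\rho$, and $e$ is independent of phase 1.

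Let the agent stop at each vertex with unconditional probability $\theta$. If it does not stop, let it select a uniformly random arc cut by $\boldsymbol\sigma$, or any arc if none is cut. Condition on $e$ and on the vector $\boldsymbol\sigma$ that nature produces when the agent keeps going. If $\boldsymbol\sigma$ does not cut $e$, some stopping label earns 1, so the expected payment is at least $\theta$. Otherwise it is at least $(1-n\theta)\theta/c^\star$. This proves the lower bound.

*Upper bound, against static nature.* Fix a policy and a maximum cut $\boldsymbol\sigma$. For each arc $e$ that it cuts, let $\boldsymbol p^e$ produce $\boldsymbol\sigma$ with certainty and use success probability $x_e$. Since $x_e\le1/4$, the distance of $\boldsymbol p^e$ from $\hat{\boldsymbol p}$ is $3/4-x_e$.

These $c^\star$ kernels agree in phase 1, so some cut arc $e$ is selected with probability at most $1/c^\star$. Under $\boldsymbol p^e$, Hoeffding's inequality shows that phase 3 identifies $e$ except with probability $\theta/(8N^2)$. When it does, every stopping label earns nothing. Hence

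$$R(\pi,\boldsymbol p^e)+k\|\boldsymbol p^e-\hat{\boldsymbol p}\|_\infty\le\tfrac34k+\gamma^T\theta\Big(\frac1{c^\star}+\frac1{8N^2}\Big).$$

This proves (10) for both natures.

The middle term of (10) is within $1/(8N^2)$ of $1/c^\star$. Reciprocals of distinct integers in $[N]$ differ by more than $1/N^2$. Knowing $\tau^\star(k)$ within $\theta/(32N^2)$ therefore determines $c^\star$. This corresponds to the inverse polynomial accuracy $\varepsilon=\theta/(32N^2T)$. □

## B. Limitations

Our results concern the return-based criterion (1). They do not contradict the tractability of the flow-based model of Ruan et al. (2023). Unlike that model, ours allows zeros in the initial distribution, and the reductions use this.

Theorem 3.1 needs policies that depend on time. For stationary policies the problem is decidable, by the argument of Corollary 3.4.

Theorem 4.2 does not compare its output with history-dependent policies tailored to static nature. Its running time is exponential in $1/\varepsilon$, and we make no claim about practical efficiency. Theorem 4.3 is proved only for $\mathcal P_{\rm supp}$.
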